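# On the Determination of an Experiment by its Minimax Risks

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Take a set $\Theta$ with $m<\infty$ elements and an experiment $\mathcal E=\{P_s;s\in\Theta\}$. Each function $\gamma$ from $\Theta$ to a Euclidean space has a minimax quadratic risk

$$R(\mathcal E,\gamma)=\inf_T\max_s E_s\|T-\gamma_s\|^2 .$$

Suppose that these numbers are known, and nothing else. Can one tell what the experiment was?

The question is suggested by Section 5 of Le Cam (1993). He expresses the quadratic Bayes risks through the matrices $A(s,t;\pi)=\int dP_s\,dP_t/dP_\pi$, where $P_\pi=\sum\pi_sP_s$. He proves that these matrices, known for an open set of priors, determine the type of $\mathcal E$, that is, its Blackwell equivalence class. From this he concludes that exact computation of the minimax risks requires knowledge of the type.

His argument concerns what goes into the computation. It does not tell whether the type can be recovered from what comes out. A minimax risk is the Bayes risk of a least favorable prior, but one is not told which prior that is. For $m=2$ all the minimax risks together amount to a single number.

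Call $\mathcal E$ *homogeneous* if its measures are mutually absolutely continuous. We shall prove that **for $m\ge4$ a homogeneous experiment is determined, among all experiments, by the minimax risks of functions with values in $\mathbb R^3$.** No moment condition is imposed on the likelihood ratios. It follows that convergence to a homogeneous experiment, a Gaussian shift for instance, is equivalent to convergence of minimax quadratic risks. In contrast, the minimax *variances* of unbiased estimates, which are Le Cam's main subject, fail to determine the type for every $m\geq2$.

In the earlier results known to us, the prior is given along with the risk. Blackwell (1953) uses all decision problems. Torgersen (1970) shows that testing problems suffice for equivalence. Le Cam's result is the closest to ours, and the associated ordering of $\chi^2$ distances between mixtures is the "less noisy" ordering, as shown by Makur and Polyanskiy (2018). With arbitrary losses the distinction is unimportant, since one recovers Bayes risks from minimax risks by adding functions of $s$ to the loss and taking a Legendre transform. Squared error does not allow this. A different inverse problem, in which the experiment is Gaussian and the prior is to be recovered, is studied by Guo, Wu, Shamai and Verdú (2011) and by Mansanarez, Poly and Swan (2023).

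The paper is arranged as follows. Section 2 shows that the Bayes risk matrices form an analytic manifold. Section 3 recovers that manifold from the minimax risks, though not its parametrization by priors. Two experiments with the same minimax risks thus have the same Bayes risks up to an unknown change of prior. Section 4 extends this change of prior to the boundary of the simplex. Section 5 shows that it fixes every prior carried by two points; this is where four points are needed. Section 6 passes from those priors to the interior. The theorems are in Section 7. Section 8 gives counterexamples and describes two cases that we have not settled: $m=3$, and functions with values in the line or the plane.

## 2. The manifold of Bayes risks.

Let $\mathcal M$ be the simplex of priors on $\Theta$, with interior $\mathcal M^\circ$ and vertices $e_s$. Let $f_s$ be the density of $P_s$ with respect to $\sum P_t$. For a nonzero vector $\pi\ge0$ put, with $0/0=0$,

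$$p_s=\frac{\pi_sf_s}{\sum_t\pi_tf_t},\qquad q_{st}=E_sp_t,\qquad w_{st}=\int p_sp_t\,dP_\pi=\pi_sq_{st}.$$

Thus $w_{st}\le\min(\pi_s,\pi_t)$, and $w_{st}=\pi_s\pi_tA(s,t;\pi)$ on $\mathcal M^\circ$. As a function of $\pi$, the vector $w=(w_{st})_{s<t}$ is homogeneous of degree one, continuous on $\mathcal M$ and real analytic on $\mathcal M^\circ$.

The matrix $L$ with entries $L_{st}=\pi_s\delta_{st}-w_{st}$ has rows that add to zero, so $L$ and $w$ determine each other. The Bayes risk of a real valued $\gamma$ is $\langle\gamma,L\gamma\rangle$. If $\gamma$ has coordinates $\gamma^k$, the minimax theorem gives

$$R(\mathcal E,\gamma)=\max_{\pi\in\mathcal M}\sum_k\langle\gamma^k,L(\pi)\gamma^k\rangle. \tag{1}$$

When $\pi$ moves with velocity $\dot\pi_s=a_s\pi_s$, one has

$$\dot p_s=p_s\sum_tp_t(a_s-a_t),\qquad \dot w_{st}=\int p_sp_t\,[a_s+a_t-\langle a,p\rangle]\,dP_\pi. \tag{2}$$

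Call an experiment *overlapping* if no two of its measures are disjoint. In the rest of this section $\mathcal E$ is overlapping and $m\ge3$.

**Lemma 1** *The map $w$ is one to one on $\mathcal M^\circ$.*

**Proof** Let $\pi\ne\rho$ and put $c_s=\rho_s/\pi_s$. Since $m\ge3$, we can exchange $\pi$ and $\rho$ if necessary so that the two largest ratios satisfy $c_s\ge c_t\ge1$. Necessarily $c_s>1$. Then $c_sc_t>\langle c,p\rangle$ wherever $p_t>0$, and

$$w_{st}(\rho)=\int\frac{c_sc_t}{\langle c,p\rangle}\,p_sp_t\,dP_\pi>w_{st}(\pi).\qquad\square$$

**Lemma 2** *For each $\pi\in\mathcal M^\circ$ there is an $r\in\Theta$ such that $\dot Le_r\ne0$ for every nonzero velocity $\dot\pi$ tangent to $\mathcal M$.*

**Proof** Suppose that $r$ does not have this property. There is then an $a\ne0$ with $\sum\pi_sa_s=0$, with $a_r\ge0$, and with $\dot w_{rt}=0$ for all $t\ne r$. The bracket in (2) for $\dot w_{rt}$ equals

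$$a_r(1-p_r)+a_t(1-p_t)-\sum_{i\ne r,t}a_ip_i .$$

Take $t$ such that $a_t=\max_{i\ne r}a_i$. The bracket is at least $a_r(1-p_r)+a_tp_r$. If $a_t\ge0$, this forces $a_r=a_t=0$, and the same argument applied to $-a$ then gives $a=0$. Therefore all the $a_t$, $t\ne r$, are negative, and one can take $a_r=1$.

For every $t\neq r$ the bracket is now at least $(1-p_r)-|a_t|(1-p_t)$. Also $\pi_t|a_t|<\pi_r$, because $m\ge3$. Hence

$$\pi_t\int p_rp_t(1-p_r)\,dP_\pi<\pi_r\int p_rp_t(1-p_t)\,dP_\pi .$$

If $t$ also failed to have the property, the reverse inequality would hold. $\square$

The map $w$ is therefore an injective immersion of $\mathcal M^\circ$ into the open positive orthant. It is proper, since $w_{st}\le\pi_s$. Its range $W(\mathcal E)$ is a connected real analytic submanifold of dimension $m-1$, closed in that orthant.

## 3. Recovery of the manifold.

Let $\mathcal F=\{Q_s;s\in\Theta\}$ be a second experiment, and consider the following condition.

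**Condition (R).** *$R(\mathcal E,\gamma)=R(\mathcal F,\gamma)$ for every function $\gamma$ from $\Theta$ to $\mathbb R^3$.*

The maximum in (1) may be reached at many priors, or on the boundary. It is easier to work with a dual problem, of the kind used in optimal design since Elfving (1952).

**Proposition 1** *Let $m\ge3$, let $\mathcal E$ be overlapping and let (R) hold. Then $\mathcal F$ is overlapping and $W(\mathcal F)=W(\mathcal E)$.*

**Proof** Join $s$ to $t$ when $Q_s$ and $Q_t$ are not disjoint. This graph is connected, for otherwise the indicator of a component would have minimax risk zero in $\mathcal F$ but not in $\mathcal E$. Hence, in either experiment and for $\pi\in\mathcal M^\circ$, the matrix $L(\pi)$ is positive definite on $H=\{c:\sum c_s=0\}$. Let $K(\pi)$ be its inverse there.

Take $c^1,c^2,c^3$ in $H$, with no coordinate of $c^1$ equal to zero. By (1) and the minimax theorem of Sion (1958),

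$$\sup_\gamma\Big\{2\sum_k\langle c^k,\gamma^k\rangle-R(\mathcal E,\gamma)\Big\}=\min_{\pi\in\mathcal M^\circ}\sum_k\langle c^k,K(\pi)c^k\rangle. \tag{3}$$

The minimum is interior because, for fixed $\pi$, the supremum over $\gamma$ is at least $(c^1_s)^2/\pi_s$ for every $s$. The same formula holds for $\mathcal F$, and by (R) it has the same value.

Let us check that the minimum is nondegenerate. Take $c\in H$ and $\pi\in\mathcal M^\circ$, and put $\gamma=K(\pi)c$ and $T=\langle\gamma,p\rangle$. Move $\pi$ along a line, keeping $\gamma$ fixed. The second derivative of $\langle c,Kc\rangle$ is

$$2\langle\dot L\gamma,K\dot L\gamma\rangle-\langle\gamma,\ddot L\gamma\rangle=2\langle\dot L\gamma,K\dot L\gamma\rangle+2\int\dot T^2dP_\pi\ge0 .$$

From $(L\gamma)_s=\pi_s(\gamma_s-E_sT)$ one gets $(\dot L\gamma)_s=a_sc_s-\pi_sE_s\dot T$. For $c=c^1$ the second derivative can therefore vanish only if $a=0$.

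Fix $c^1$ and take $c^2=\sqrt\epsilon\,c$ and $c^3=\sqrt{\epsilon'}\,h$. The minimizer in (3) is unique. By the implicit function theorem it is smooth in $(\epsilon,\epsilon',c,h)$, up to and including $\epsilon=0$ and $\epsilon'=0$. Call it $\pi(\epsilon,c)$ when $\epsilon'=0$. The derivative of (3) in $\epsilon'$ at zero is $\langle h,K(\pi(\epsilon,c))h\rangle$. As $h$ is arbitrary, the two experiments have the same $K$, hence the same $w$, at their respective minimizers. Thus $\mathcal F$ is overlapping and $w(\pi(\epsilon,c))\in W(\mathcal F)$.

We claim that the priors $\pi(\epsilon,c)$ fill an open set. Let $\pi^0$ be the minimizer of $\langle c^1,Kc^1\rangle$ and let $J$ be the Hessian there. With gradients taken along $\mathcal M$ at $\pi^0$,

$$\pi(\epsilon,c)=\pi^0-\epsilon J^{-1}\nabla\langle c,Kc\rangle+O(\epsilon^2),$$

and this expansion can be differentiated in $c$. The derivative of $\nabla\langle c,Kc\rangle$ in $c$ is the bilinear form $(h,\dot\pi)\mapsto-2\langle Kh,\dot LKc\rangle$ on $H\times H$. Choose $c=L(\pi^0)e_r$, with $r$ as in Lemma 2, Section 2. Then $\dot LKc=\dot Le_r$, so the form is nondegenerate. For small $\epsilon>0$ the map $c\mapsto\pi(\epsilon,c)$ is a local diffeomorphism at that point, which proves the claim.

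The manifolds $W(\mathcal E)$ and $W(\mathcal F)$ therefore share a piece that is open in both. They are connected, analytic and closed in the orthant, so they coincide by analytic continuation. $\square$

## 4. The change of prior on the boundary.

In Sections 4, 5 and 6 we assume that $m\ge3$, that $\mathcal E$ is homogeneous and that (R) holds.

**Lemma 1** *Let $g_s$ be the density of $Q_s$ with respect to $\sum Q_t$. Almost everywhere, either all the $g_s$ are positive or exactly one is.*

**Proof** Suppose that $g_r=0$, $g_s>0$ and $g_t>0$ on a set of positive measure, with $s\ne t$. Use in $\mathcal F$ the prior that gives mass $\epsilon$ to each point other than $r$. All coordinates of the resulting $w$ are at most $\epsilon$. The three coordinates $w_{rs}$, $w_{rt}$ and $w_{st}$ are at least $c\epsilon$ for some $c>0$.

By Section 3 the same $w$ arises in $\mathcal E$ from some prior $\pi$. Since $w\to0$ as $\epsilon\to0$, these priors tend along a subsequence to a vertex $e_j$. Two of the points $r,s,t$, say $i$ and $l$, differ from $j$. By homogeneity $w_{il}/w_{ij}=q_{il}/q_{ij}\to0$. This contradicts $w_{il}/w_{ij}\ge c$. $\square$

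Let $\Omega$ be the set where all the $g_s$ are positive. It has positive measure because $\mathcal F$ is overlapping. Put

$$n_s=1/Q_s(\Omega)\ge1,\qquad \tilde P_s=Q_s(\,\cdot\mid\Omega).$$

A tilde will mark quantities that belong to the homogeneous experiment $\{\tilde P_s\}$. The vector $w$ of $\mathcal F$ at the prior $(n_s\rho_s)$ equals $\tilde w(\rho)$. Sections 2 and 3 therefore give a diffeomorphism $\pi\mapsto\rho$ from $\mathcal M^\circ$ onto the interior of $\tilde{\mathcal M}=\{\rho\ge0:\sum n_s\rho_s=1\}$ such that

$$L(\pi)=\tilde L(\rho). \tag{4}$$

Quantities with a tilde will be evaluated at $\rho$. Define $u_s=\log(\rho_s/\pi_s)$. The diagonal of (4) says that

$$u_s=\log(1-q_{ss})-\log(1-\tilde q_{ss}). \tag{5}$$

Our aim is to show that all the $n_s$ equal one and that $u$ vanishes.

**Lemma 2** *In a homogeneous experiment, for each $t$, the map $\pi\mapsto(q_{ts})_{s\in\Theta}$ is a homeomorphism of $\mathcal M$. It takes each open face diffeomorphically onto itself. On each open face the form $\sum_sq_{ts}\,d\log\pi_s$ is closed.*

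**Proof** The map is continuous and preserves supports. If $\pi'\ne\pi$ have the same support and $s$ maximizes $\pi'_s/\pi_s$, then $p_s(\pi')>p_s(\pi)$. The map is therefore injective.

On an open face, the matrix $\partial q_{ts}/\partial\log\pi_r=E_t[p_s(\delta_{sr}-p_r)]$ is symmetric, so the form is closed. This matrix is positive semidefinite and annihilates only the constants, so the map is a local diffeomorphism of the face. It is also proper there, hence onto. $\square$

**Lemma 3** *The map $\pi\mapsto\rho$ extends to a homeomorphism of $\mathcal M$ onto $\tilde{\mathcal M}$ that preserves supports. The function $u$ extends continuously to $\mathcal M$. Where $\pi_t=0$, one has $u_t=0$ and $q_{ts}=\tilde q_{ts}$ for all $s$.*

**Proof** Let $(\pi,\rho)$ be a limit of corresponding interior pairs, with $\pi$ on the boundary. Since $w(\pi)=\tilde w(\rho)$, either the two supports are equal or both are single points. In both cases there is a $t$ with $\pi_t=\rho_t=0$.

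For any such $t$, formula (5) shows that $u_t\to0$ along the sequence. The relation $q_{ts}=e^{u_t}\tilde q_{ts}$, $s\ne t$, then gives $q_{ts}(\pi)=\tilde q_{ts}(\rho)$ in the limit. By Lemma 2 this determines $\rho$ and shows that it has the same support as $\pi$. The map and $u$ thus extend continuously. The same argument applies to the inverse map. $\square$

By Lemma 2 the extension is smooth on each open face.

## 5. Priors carried by two points.

Assume now that $m\ge4$, and call any four distinct points $1,2,3,4$. We study the edge $\{1,2\}$ by giving a small mass to the point $3$ and looking at the posterior under $P_4$.

For priors carried by $\{1,2,3\}$, Section 4 allows us to use coordinates $(z,\tau)$ defined by

$$(q_{41},q_{42},q_{43})=(\tilde q_{41},\tilde q_{42},\tilde q_{43})=\big((1-\tau)z,\,(1-\tau)(1-z),\,\tau\big).$$

The edge is $\tau=0$. Put

$$x=\log\frac{\pi_1}{\pi_2},\qquad y=\log\frac{n_1\rho_1}{n_2\rho_2},\qquad \psi=y-x=u_1-u_2+\log\frac{n_1}{n_2}.$$

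On the edge all quantities are functions of $x$, and a prime will denote differentiation in $x$. The values of $u$ at the vertices give

$$\psi(-\infty)=\log n_1\ge0,\qquad\psi(+\infty)=-\log n_2\le0. \tag{6}$$

Let $b(x)$ be the value of $w_{12}$ on the edge. It is a strictly concave function of $\pi_1$ that vanishes at both ends. Hence there is an $x^*$ such that $b'>0$ for $x<x^*$ and $b'<0$ for $x>x^*$.

The variable $p^0=p_1/(p_1+p_2)$ depends on $\pi$ only through $x$. Let

$$k(x)=E_3[p^0(1-p^0)]=(E_3p^0)'>0 .$$

Define $\tilde b(y)$ and $\tilde k(y)$ in the same way on the edge of $\tilde{\mathcal M}$. On the edge, $\tilde b(y)=b(x)$ and $\tilde q_{31}=q_{31}$. Differentiation gives

$$y'=1+\psi'=k/\tilde k>0,\qquad d\tilde b/dy=b'/y'. \tag{7}$$

Finally define, on the edge,

$$h=(n_3-1)\,b\,y'-k\psi',\qquad \beta=-z\frac{du_1}{dz}-(1-z)\frac{du_2}{dz}.$$

**Lemma 1**

*a) $h(x^*)=0$.*

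*b) For each bounded interval there is a constant $C$ with the following property. At every $x\ne x^*$ of the interval,*
$$\beta=\xi\psi'+\omega h/b'$$
*for some numbers $\xi\in[-C,C]$ and $\omega\in[0,C]$.*

*c) Where $\psi'=0$, the numbers $\beta$ and $\psi$ have the same sign.*

**Proof** On the triangle one has the identity

$$w_{12}=(1-\pi_3)b(x)-\pi_3E_3[p^0(1-p^0)(1-p_3)].$$

The corresponding formula for $\tilde w_{12}$ has $1-n_3\rho_3$ in the first term and $\rho_3$ in the second. As the edge is approached, $q_{33}$, $\tilde q_{33}$ and $u_3$ tend to zero uniformly. Thus, uniformly for bounded $x$,

$$b(x)-\pi_3[b(x)+k(x)]=\tilde b(y)-\pi_3[n_3\tilde b(y)+\tilde k(y)]+o(\pi_3). \tag{8}$$

Approach the edge with $x=x^*$ fixed. Since $\tilde b(y)\le b(x^*)$, the limit gives $n_3b+\tilde k\le b+k$ at $x^*$. Approaching the same point with $y$ fixed gives the reverse inequality. In view of (7), this proves (a).

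For (b), let $z$ range over a compact subinterval of $(0,1)$, and let $\Delta$ denote the increment from $(z,0)$ to $(z,\tau)$. Since $E_4p^0-q_{41}=E_4[p^0p_3]$ lies in $[0,\tau]$, one has $|E_4p^0-z|\le\tau$. The function $E_4p^0$ has a positive derivative in $x$, so $|\Delta x|\le C\tau$. Similarly $|\Delta y|\le C\tau$. Also $\pi_3\le C\tau$, because $\tau\ge\pi_3E_4[f_3/(f_1+f_2+f_3)]$.

Expanding (8) with the help of (7), one gets

$$b'\Delta x-\pi_3k=(b'\Delta y-\pi_3k)/y'-\pi_3(n_3-1)b+o(\tau).$$

Uniformly on compact sets that avoid $x^*$, this can be rewritten

$$\Delta\psi=\psi'\,\Delta x+\pi_3h/b'+o(\tau). \tag{9}$$

There is a second way to evaluate $\Delta\psi$. Lemma 2, Section 4, applied to both experiments, shows that $\sum q_{4s}\,du_s$ is closed. So is therefore

$$\sum u_s\,dq_{4s}=(1-\tau)(u_1-u_2)\,dz+[u_3-zu_1-(1-z)u_2]\,d\tau .$$

Integrate this form around a rectangle $I\times[0,\tau]$. This is legitimate because $u$ is continuous up to the edge. Since $u_3=0$ on the edge, the result is

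$$\int_I\Delta\psi\,dz=\tau\int_I\beta\,dz+o(\tau). \tag{10}$$

Average (9) over a short interval $I$ around the given point, divide by $\tau$, and compare with (10). Replacing $\psi'$ and $h/b'$ by their values at the point causes an error of at most $C$ times their oscillations on $I$. The averages of $\Delta x/\tau$ and $\pi_3/\tau$ lie in $[-C,C]$ and $[0,C]$. Let $\tau\to0$ and then shrink $I$. This gives (b).

For (c), note that on the edge $u_2=\log(1+e^x)-\log(1+e^y)-\log n_2$. Where $\psi'=0$,

$$u_1'=u_2'=\frac{e^x}{1+e^x}-\frac{e^y}{1+e^y}.$$

Since $z'>0$, the assertion follows. $\square$

**Proposition 1** *If $m\ge4$, then $\mathcal F$ is homogeneous and $u=0$ at every prior carried by two points.*

**Proof** Suppose that $n_3>1$. By (a), $\psi'(x^*)>0$. Let $(x_-,x_+)$ be the largest interval around $x^*$ on which $\psi'>0$. If $x_-$ is finite, then $\psi'=0$, $h>0$ and $b'>0$ there, so (b) and (c) give $\psi(x_-)\ge0$. If $x_-=-\infty$, the same inequality follows from (6). In the same way $\psi(x_+)\le0$. This is impossible for a strictly increasing function.

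Any point can play the role of $3$, so all the $n_s$ equal one. Thus $\mathcal F$ is homogeneous, $h=-k\psi'$, and $\psi$ vanishes at $\pm\infty$.

Suppose that $\psi$ has a positive maximum at $x_0$. By (c), $\beta(x_0)>0$. If $x_0\le x^*$, there are points tending to $x_0$ from the left at which $\psi'\ge0$ and $b'>0$. If $x_0>x^*$, there are points tending to $x_0$ from the right at which $\psi'\le0$ and $b'<0$. At such points $h/b'\le0$, so $\beta\le C|\psi'|$ by (b). In the limit $\beta(x_0)\le0$, a contradiction.

Hence $\psi\le0$. Exchanging $1$ and $2$ gives $\psi=0$, and so $\rho=\pi$ on the edge. The other coordinates of $u$ vanish there by Lemma 3, Section 4. $\square$

## 6. Priors close to a vertex.

Call one of the points $0$. This section proves the following result, for which $m\ge3$ is enough.

**Proposition 1** *Assume that $\mathcal F$ is homogeneous and that $u=0$ on every edge $\{0,s\}$. Then $u=0$ in a neighborhood of $e_0$.*

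We adapt the method of characteristics for Goursat's problem; see Courant and Hilbert (1962). The characteristics here take an infinite time to reach the edges. Since no moments are assumed, we shall control the coefficients along them by their total variation.

Extend $\pi\mapsto\rho$ to the positive orthant by homogeneity, so that $\sum\rho_i=\sum\pi_i=N$. Write $\partial_i=\partial/\partial\log\pi_i$ and $y_j=\pi_j/\pi_0$. For small $\alpha>0$ let

$$U=\Big\{\pi>0:\sum_{j\ne0}y_j\le\alpha\Big\},\qquad\|u\|=\sup_U\max_i|u_i| .$$

By continuity we may assume that $\|u\|\le1$. Constants $C$ will not depend on $\alpha$.

Let $\nu$ be the sum of the laws of the vector $f$ under the $P_j$, the laws of $g$ under the $Q_j$, and a unit mass at $(1,\dots,1)$. This is a finite measure on strictly positive likelihood vectors. For each such vector let $\zeta=\sup_{\pi\in U}(1-p_0)$. By dominated convergence, $\eta=\int\zeta\,d\nu$ tends to zero with $\alpha$.

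By a *coefficient* we mean one of the quantities

$$E_jp_i,\quad E_jp_ip_r,\quad \pi_i/N,\qquad \tilde E_j\tilde p_i,\quad\tilde E_j\tilde p_i\tilde p_r,\quad\rho_i/N .$$

Each is the integral of one posterior probability, or of a product of two, against a measure smaller than $\nu$. Replacing $\pi$ by $\rho$ multiplies a posterior probability by at most $e^2$. On $U$, every coefficient is therefore within $C\eta$ of its value at $e_0$.

Fix $s\ne0$. Let $t$ range over the points other than $0$ and $s$, and let a star denote summation over those points, as in $y_*=\sum y_t$.

**Lemma 1** *For small $\alpha$ there are a scalar $\kappa$ and a vector $\ell$, given by fixed smooth functions of the coefficients, such that on $U$*

$$|\kappa-1|+|\ell-e_s|\le C\eta,\qquad 1-\kappa\le Cy_*,\qquad|\langle\ell,\partial_su+\kappa\partial_0u\rangle|\le Cy_*\|u\| .$$

**Proof** It is enough to work at points where $N=1$. By (2),

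$$\partial_iL_{rj}=\pi_iE_i[(p_r-\delta_{ri})(p_j-\delta_{ji})]. \tag{11}$$

It follows that $\partial_sL_{0j}-\partial_0L_{sj}=w_{0s}(\delta_{j0}-\delta_{js})$. The same identity holds for the derivatives $\tilde L_{rj,i}=\partial\tilde L_{rj}/\partial\log\rho_i$, with the same right side. Differentiating (4) and subtracting, one obtains

$$\sum_i\big(\tilde L_{sj,i}\,\partial_0u_i-\tilde L_{0j,i}\,\partial_su_i\big)=0 .$$

Differentiating $\sum\rho_i=\sum\pi_i$ gives also $\sum_i\rho_i\partial_0u_i=\pi_0-\rho_0$. Together these equations can be written

$$B\,\partial_su+D\,\partial_0u=(\pi_0-\rho_0)e_0 .$$

Here $B_{0i}=0$ and $D_{0i}=\rho_i/N$, while for $j\ne0$

$$B_{ji}=-\tilde L_{0j,i}/\rho_j=\tilde E_j[\tilde p_0(\delta_{i0}+\delta_{ij}-\tilde p_i)],$$

$$D_{ji}=\tilde L_{sj,i}/\rho_j=\delta_{js}\delta_{is}-\tilde E_j[\tilde p_s(\delta_{is}+\delta_{ij}-\tilde p_i)].$$

At $e_0$ the matrix $D-\kappa B$ is diagonal, with entries $1$ at $0$, $1-\kappa$ at $s$, and $-\kappa$ at each $t$. The implicit function theorem gives a number $\kappa$ near $1$ and a row vector $\lambda$ near $e_s$, both smooth in $(B,D)$, such that $\lambda_s=1$ and $\lambda D=\kappa\lambda B$. Put $\ell=\lambda B$. The first assertion follows, and

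$$\langle\ell,\partial_su+\kappa\partial_0u\rangle=\lambda_0(\pi_0-\rho_0). \tag{12}$$

For the finer estimates put $a=e_s+\kappa e_0$ and $\chi=-\lambda_0\rho_s$. Put also $\gamma_0=0$ and $\gamma_j=\lambda_j\rho_s/\rho_j$ for $j\ne0$, so that $\gamma_s=1$. Multiply column $i$ of $\lambda(D-\kappa B)=0$ by $\rho_s/\rho_i$ and use (11). This gives

$$\tilde E_i\big[(\langle a,\tilde p\rangle-a_i)(\langle\gamma,\tilde p\rangle-\gamma_i)\big]=\chi\qquad\text{for all }i. \tag{13}$$

Let $\Gamma=\max|\gamma_j|$. The case $i=0$ gives $|\chi|\le C\eta\Gamma$. The case $i=t$ then gives $|\gamma_t|\le C\eta\Gamma$. Hence $\Gamma=1$ for small $\alpha$.

Now $\langle a,\tilde p\rangle-a_0=(1-\kappa)\tilde p_s-\kappa\tilde p_*$, and $\rho_i\tilde E_i\tilde p_j\le\rho_j$ for all $i,j$. So the case $i=0$ yields

$$|\chi|\le C(|\kappa-1|\rho_s+\rho_*).$$

Let $Y=1-\langle\gamma,\tilde p\rangle$, so that $\tilde p_0\le Y\le2$. The case $i=s$ reads

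$$(\kappa-1)\tilde E_s[\tilde p_0Y]=\tilde E_s[\tilde p_*Y]-\chi, \tag{14}$$

where $\tilde E_s[\tilde p_0Y]\ge\frac12$ for small $\alpha$. It implies $|\kappa-1|\rho_s\le C(\rho_*+\rho_s|\chi|)$. Since $\rho_s\le C\alpha$, the two bounds combine to give $|\chi|\le C\rho_*\le Cy_*$.

The right side of (14) is at least $-\chi$, which proves the second assertion. Finally $|\pi_0-\rho_0|\le C\|u\|(\rho_s+\rho_*)$, while $|\lambda_0|\le1$ and $|\lambda_0|\rho_s=|\chi|$. The third assertion follows from (12). $\square$

**Proof** (of Proposition 1) Start from any point of $U$ and move with velocity $\dot\pi_i=a_i\pi_i$, where $a=e_s+\kappa e_0$. Then

$$\dot y_*=-\kappa y_*\le-\tfrac12y_*,\qquad\dot y_s=(1-\kappa)y_s\le C\alpha y_* .$$

For small $\alpha$ the sum $y_s+y_*$ decreases, so the curve stays in $U$ for all time. The time integral of $y_*$ is at most $2\alpha$. The normalized prior approaches the closed edge $\{0,s\}$, and so $u\to0$ along the curve.

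Let us bound the variation of $\ell$. With posteriors computed from $\pi$, put

$$G=\sum_{i<j}|a_i-a_j|\int p_ip_j\,d\nu .$$

By (2), a coefficient computed from $\pi$ has derivative at most $CG$ in absolute value. For one computed from $\rho$, the velocity $a$ is replaced by $a+\dot u$. Since $p_ip_j\le\zeta$ for $i\ne j$, the bound becomes $C(G+\eta|\dot u|)$.

The vector $u$ is itself a smooth function of the coefficients, by (5) for $j\ne0$ and by $u_0=\log(\rho_0/N)-\log(\pi_0/N)$. Therefore $|\dot u|\le C(G+\eta|\dot u|)$. For small $\alpha$ this gives $|\dot u|\le CG$, and then $|\dot\ell|\le CG$.

To integrate $G$, fix a likelihood vector and a pair $i\ne j$, and let $Z=p_i/(p_i+p_j)$. Then

$$p_ip_j|a_i-a_j|=(p_i+p_j)^2|\dot Z| .$$

If neither index is $0$, then $Z$ is monotone and $p_i+p_j\le\zeta$, so the time integral is at most $\zeta$. If $j=0$, then $0\le Z\le\zeta$ and, by Lemma 1,

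$$\dot Z=Z(1-Z)(a_i-\kappa)\le C\zeta y_* .$$

The total variation of $Z$ is then at most $\zeta+C\alpha\zeta$. Integrating with respect to $\nu$, one finds that the time integral of $G$ is at most $C\eta$.

Now integrate $\langle\ell,u\rangle^{\displaystyle\cdot}=\langle\dot\ell,u\rangle+\langle\ell,\dot u\rangle$ along the whole curve. The bound just proved and Lemma 1 give $|\langle\ell,u\rangle|\le C(\eta+\alpha)\|u\|$ at the starting point. Since $|\ell-e_s|\le C\eta$,

$$|u_s|\le C(\eta+\alpha)\|u\|\quad\text{on }U .$$

This holds for every $s\ne0$. The relation $\sum\rho_i=\sum\pi_i$ gives also $|u_0|\le C\alpha\|u\|$. Thus $\|u\|\le C(\eta+\alpha)\|u\|$, and $\|u\|=0$ when $\alpha$ is small. $\square$

## 7. Equivalence and convergence of experiments.

**Theorem 1** *Let $\Theta$ be finite, with at least four elements. Let $\mathcal E$ be a homogeneous experiment and let $\mathcal F$ be any experiment indexed by $\Theta$. Then $\mathcal E$ and $\mathcal F$ have the same type if and only if $R(\mathcal E,\gamma)=R(\mathcal F,\gamma)$ for every function $\gamma$ from $\Theta$ to $\mathbb R^3$.*

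**Proof** Minimax risks depend only on the type. Conversely, assume (R). By Sections 5 and 6, $\mathcal F$ is homogeneous and $\rho=\pi$ on a nonempty open subset of $\mathcal M^\circ$. By (4) the two experiments have the same matrices $A(s,t;\pi)$ on that set.

Proposition 1, Section 5, of Le Cam (1993) says that they then have the same type. For completeness we recall his argument. Take $\pi^0$ in the open set and let $X=(dP_s/dP_{\pi^0})_s$, a bounded random vector. Then

$$\sum_{s,t}\pi^0_s\pi^0_tA(s,t;\pi)=\int\langle\pi,X\rangle^{-1}dP_{\pi^0}.$$

By homogeneity in $\pi$, this function is known on a neighborhood of $\pi^0$ in $\mathbb R^m$. Its derivatives at $\pi^0$ give all the moments of $X$. They determine the law of $X$, and that law determines the type. $\square$

The asymptotic minimax theorem passes from a limit experiment to limits of minimax risks. Theorem 1 allows one to go in the other direction.

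**Theorem 2** *Let $\Theta$ and $\mathcal E$ be as in Theorem 1, and let $\mathcal E_n$ be arbitrary experiments indexed by $\Theta$. Then $\mathcal E_n$ tends to $\mathcal E$ in Le Cam's distance if and only if $R(\mathcal E_n,\gamma)\to R(\mathcal E,\gamma)$ for every function $\gamma$ from $\Theta$ to $\mathbb R^3$.*

**Proof** We use two standard facts, for which see Le Cam (1986), Chapters 2 and 3. For finite $\Theta$ the types form a compact metric space, and the minimax risk for a bounded loss is continuous on that space. The loss here can be taken bounded, by projecting estimates onto the convex hull of the values of $\gamma$. The condition is therefore necessary. If it holds, every cluster point of the sequence satisfies (R), and so has the type of $\mathcal E$. $\square$

**Remark.** For infinite $\Theta$, weak convergence of experiments means convergence on every finite subset. By Theorem 2, weak convergence to a homogeneous limit is equivalent to convergence of the minimax quadratic risks on finite subsets. This applies in particular to Gaussian shift limits.

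## 8. Some cases where the type is not determined.

**Example 1.** For $m=2$, formula (1) reads $R(\mathcal E,\gamma)=\|\gamma_1-\gamma_2\|^2\max_\pi w_{12}$. For a homogeneous pair the maximum lies in $(0,\frac14]$. Every such value is taken by a pair $\{\mathcal N(0,1),\mathcal N(d,1)\}$. Thus every homogeneous binary experiment has the same minimax risks as a Gaussian one.

**Example 2.** Add to a binary experiment any finite number of measures, each disjoint from all the others. Only $w_{12}$ is nonzero, and the formula of Example 1 is unchanged. The homogeneity of $\mathcal E$ therefore cannot simply be omitted from Theorem 1.

Next consider Le Cam's minimax variance $V(\mathcal E,\gamma)$. It is defined like $R(\mathcal E,\gamma)$, but with $T$ restricted by $E_sT=\gamma_s$ for all $s$.

**Proposition 1** *For every $m\ge2$ there is a continuum of homogeneous experiments, of different types, that have the same finite minimax variance for each function $\gamma$ with values in a Hilbert space.*

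**Proof** Let $\Theta=\{0,\dots,m-1\}$ and $0<b<a\le\frac12$. One observes independent Bernoulli variables $X_1,\dots,X_{m-1}$. Under $P_s$ the mean of $X_j$ is $b$ if $j=s$ and $a$ otherwise. The estimate

$$T=\gamma_0+\sum_{j\ge1}(\gamma_j-\gamma_0)\frac{a-X_j}{a-b}$$

is unbiased.

Each $dP_j/dP_0$ is a nonconstant affine function of $X_j$. Hence $T$ is orthogonal under $P_0$ to all square integrable unbiased estimates of zero, and it has minimum variance at $P_0$. Its variance under the other $P_j$ is no larger, since $b(1-b)<a(1-a)$. Therefore

$$V(\mathcal E,\gamma)=\frac{a(1-a)}{(a-b)^2}\sum_{j\ge1}\|\gamma_j-\gamma_0\|^2 .$$

Take $b=a-\frac12\sqrt{a(1-a)}$, with $\frac15<a\le\frac12$. The factor in front is then always $4$. The types are different, because $a$ is the probability under $P_0$ that $dP_1/dP_0$ takes the smaller of its two values. $\square$

**Remark.** We have not settled whether Theorem 1 holds for $m=3$. The arguments above do give a partial result. Suppose that $\Theta=\{0,1,2\}$, that both experiments are homogeneous, and that (R) holds. If their restrictions to $\{0,1\}$ have the same type, and so do their restrictions to $\{0,2\}$, then the experiments have the same type. Indeed, on each of those edges the change of prior is an increasing homeomorphism that preserves the strictly unimodal function $b$ of Section 5. It is therefore the identity, and Section 6 applies.

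Nor have we settled whether $\mathbb R^3$ can be replaced by the plane or the line. The dimension enters only in Section 3.
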